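# Range Trimming without Deletion: The Price of Plugging In the Sample Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative confidence bounds for an average need a range $[a,b]$ that contains the data. The RangeTrim technique of Macke et al. frees the lower bound from $b$ by deleting the sample maximum and using it as the range. We ask whether the deletion is needed. We assume uniform sampling without replacement, a known $a$, and an arbitrary inner bounder that errs with probability at most $\delta$ on all tables up to a given size.

Deletion can be harmful. If the inner bounder may depend on the order of its input, the worst-case error of RangeTrim tends to 1 as the sample size $m$ grows. In contrast, keeping the maximum in the sample and plugging it in for $b$ has error at most
$$\delta\left(\ln\ln\tfrac1\delta-\ln\ln\ln\tfrac1\delta+O(1)\right)\qquad(\delta\to0).$$
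Randomized bounders attain this on large tables when $m\ge\ln^3(1/\delta)$. Subtracting $(\max-a)/m$ from the output brings the error down to at most $3\delta$. For bounders valid simultaneously at sample sizes $m_1,\dots,m_2$, both guarantees hold under optional stopping with an additional $\delta(\ln(m_2/m_1)+O(1))$.

## 1. Introduction

Approximate query processors answer AVG queries from a sample and report a confidence interval. To be correct at every sample size, they typically rely on range bounds $a$ and $b$ from the catalog. After a filter is applied, $b$ may be far above every remaining value, yet it still loosens the *lower* confidence bound. Macke et al. [1] call this phantom outlier sensitivity (PHOS). There are two obvious ways to replace $b$ by the sample maximum.

**Deleting the Maximum.** RangeTrim [1] holds back the largest value seen and passes the others to an existing bounder. Given the maximum, the others form a uniform sample of the rows below it. This suffices for bounders that treat the sample as a set. Many recent bounders, including those based on betting [2, 3, 4], treat it as a sequence.

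**Keeping the Maximum.** One could instead pass on the whole sample and declare its maximum to be $b$. This preserves the order, but it chooses the bounder's assumption after seeing the data. We know of no general guarantee for it.

**Key Research Challenges and Contributions.** We analyze both approaches for a black-box inner bounder. Its error probability must be at most $\delta$ on every table of at most $N$ rows within the range it is given.

*1. Determining when deletion is safe.* A one-pass algorithm cannot tell which value will be the maximum, so it must delay every candidate.

*Our contribution:* We find the exact worst-case error of RangeTrim at a fixed sample size $m$. It tends to 1 for every fixed $\delta$ (Theorem 1), and a buffer of $o(m)$ values does not help (Theorem 2). The correctness theorem of [1, §3.3] therefore needs an extra hypothesis, such as order invariance. All bounders used in [1] satisfy that hypothesis.

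*2. Removing PHOS without deletion.* A sample that always contains its own range bound is not a uniform sample from any one table.

*Our contribution:* We compare it with samples from decoy tables that contain planted copies of the maximum. Let $K$ be the least integer with $K!\ge1/\delta$. At a fixed sample size, plugging in the maximum has error at most $\delta(\ln K+14)$ (Theorem 4). For small $\delta$, $m\ge\ln^3(1/\delta)$ and large tables, a randomized bounder matches this up to $O(\delta)$ (Theorem 7). A variant that we call BoundTrim has error at most $3\delta$ (Theorem 3).

*3. Supporting optional stopping.* Each new maximum changes the range and gives the bounder another chance to err.

*Our contribution:* For bounders valid throughout a scan, plugging in the running maximum costs at most a factor $H_N=\sum_{i\le N}1/i$ (Theorem 5). Some correction is needed even for standard bounders: on i.i.d. Pareto data with index in $(1,2)$, a wrapped empirical Bernstein confidence sequence errs with probability 1 (Theorem 6).

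**Impact.** Take $\delta=10^{-15}$, as in [1], and an inner width proportional to $\sqrt{\ln(1/\delta)}$. Dividing $\delta$ by 3 increases that width by 1.6%. Dividing it by $H_N<21$, which covers the 606 million rows used in [1], increases it by about 4.3%.

**Outline.** Section 2 gives the model and analyzes deletion. Section 3 analyzes the two alternatives, Section 4 treats optional stopping and table sizes, and Section 5 proves the matching lower bound. Section 6 discusses related work.

## 2. Wrapping an Error Bounder

### 2.1 Tables, Bounders and Wrappers

We discuss lower bounds; upper bounds follow by reflection. Shift the data so that $a=0$. A table has rows $1,\dots,N$ with values $x_1\ge\dots\ge x_N\ge0$ and average $\mu$. When values tie, the row with the smaller index counts as larger.

A scan reads the rows in uniformly random order, producing values $X_1,X_2,\dots$ with running maximum $M_t$. We write $(n)_t=n(n-1)\cdots(n-t+1)$.

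A *bounder* maps a range $b$ and a sequence in $[0,b]$ to a number $L(y_1,\dots,y_t;b)\in[0,b]$. It may use a private random seed. It is *order-invariant* if it is symmetric in the $y_i$, and *monotone* if it is nondecreasing in each of them.

**Definition 1 (Validity).** Let $0<\delta<1$ and $1\le m_1\le m_2\le N$. A bounder is *$\delta$-valid on the window $[m_1,m_2]$* if the following holds for every $b$ and every table of at most $N$ rows with values in $[0,b]$. The probability that $L(X_1,\dots,X_t;b)$ exceeds that table's average, at some $t\in[m_1,m_2]$ reached by the scan, is at most $\delta$.

A fixed sample size is the case $m_1=m_2=m$. Validity on smaller tables follows from the dataset size monotonicity assumed in [1]. Section 4.2 shows how to do without it.

**Definition 2 (Wrappers).** After $t$ rows, the three wrappers output:

| Wrapper | Output |
|---|---|
| RangeTrim [1] | $L(Y_1,\dots,Y_{t-1};M_t)$, where $Y_i=\min(X_{i+1},M_i)$ |
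| PlugIn | $L(X_1,\dots,X_t;M_t)$ |
| BoundTrim | $L(X_1,\dots,X_t;M_t)-M_t/t$ |

The *error* of a wrapper is the probability that its output exceeds $\mu$ at some $t$ in the window. For wrappers that delete a value, we take $m_1\ge2$ and require inner validity on $[m_1-1,m_2-1]$.

### 2.2 A Pathology of Deletion

The stream $Y$ contains every sampled row except the maximum, in the order left by one pass of bubble sort. This order is not uniform.

Call an entry of a sequence a *record* if it is larger than all earlier entries, and let $R$ count the records. In a uniformly random order, the record indicators are independent with means $1,1/2,1/3,\dots$ [5]. The next lemma rests on a known count of bubble sort preimages [6], whose short proof we include.

**Lemma 1.** *Given that row $j$ is the largest of the first $m$ rows, the rows forwarded by RangeTrim have density $2^R/m$ relative to a uniform ordered sample of $m-1$ rows from $\{j+1,\dots,N\}$.*

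*Proof.* Let $h$ be larger than the distinct rows $y_1,\dots,y_t$. We claim that exactly $2^{R(y_1,\dots,y_t)}$ inputs make RangeTrim forward $y_1,\dots,y_t$ and then hold $h$. This is clear for $t=0$.

In the last step, the algorithm either held $h$ and read $y_t$, or held $y_t$ and read $h$. The first case is always possible. The second is possible exactly when $y_t$ is a record. By induction, each possible case contributes $2^{R(y_1,\dots,y_{t-1})}$ inputs, which proves the claim.

There are $m\,(N-j)_{m-1}$ equally likely inputs with maximum $j$, and the lemma follows. ∎

**Theorem 1.** *Let $2\le m\le N$, and let $R$ count the records of a uniform permutation of $m-1$ items. At sample size $m$, the largest error of RangeTrim over all tables and $\delta$-valid bounders is*
$$F_m(\delta)=\max\left\{\tfrac1m\,\mathbb E\big[2^R\varphi(R)\big]\;:\;0\le\varphi\le1,\ \mathbb E\varphi(R)\le\delta\right\}.$$
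*As $m\to\infty$, $F_m(m^{-\gamma})$ tends to 1 if $0<\gamma<2\ln2-1$, and to 0 if $\gamma>2\ln2-1$. In particular, $F_m(\delta)\to1$ for every fixed $\delta$.*

*Proof.* Condition on the maximum being row $j$. For a uniform ordered sample of the rows after $j$, let $\varphi(i)$ be the probability that $L(\,\cdot\,;x_j)>\mu$ given $R=i$. Those rows have average at most $\mu$, so $\mathbb E\varphi(R)\le\delta$. By Lemma 1, the conditional error is at most $F_m(\delta)$.

Conversely, fix a feasible $\varphi$. On inputs with distinct values, let the bounder output $b$ with probability $\varphi(R)$. In all other cases it outputs 0. It is $\delta$-valid because a scan orders its sample uniformly. Take a table with one zero and $N-1$ distinct values in $[1,1+1/N]$. Then $\mu<1\le M_m$, so the error equals $\mathbb E[2^R\varphi(R)]/m$.

Under the density $2^R/m$, the record indicators are independent with means $2/(i+1)$. Hence $R/\ln m\to2$ in probability under this density.

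For $\beta<2$, take $\varphi=\mathbf 1\{R\ge\beta\ln m\}$. Its error tends to 1, while Markov's inequality and $\mathbb E2^R=m$ give $\mathbb E\varphi\le m^{1-\beta\ln2}$. For $\beta>2$, splitting at $R=\beta\ln m$ gives $F_m(\delta)\le o(1)+\delta m^{\beta\ln2-1}$. Taking $\beta$ close to 2 proves both limits. ∎

**Example 1.** Let a bounder output $b$ if its 18 inputs are strictly increasing, and 0 otherwise. It is deterministic, uses constant memory, and errs with probability at most $1/18!<1.6\cdot10^{-16}$. On the table above, RangeTrim raises its error to $2^{18}/19!>2\cdot10^{-12}$.

One might try to restore a uniform order with a buffer. A *$w$-buffered deleter* reads $m$ values and holds at most $w$ of them after each step. On every input, it forwards all values except one maximum, in any order it chooses. It then calls the bounder with range $M_m$.

**Theorem 2.** *Fix $\delta$ and let $w=o(m)$. There are tables and deterministic $\delta$-valid bounders on which the error of every $w$-buffered deleter tends to 1.*

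*Proof.* Fix $\ell$ and choose $t_1<\dots<t_\ell$ so that $t_1/w$, each $t_{i+1}/t_i$, and $m/t_\ell$ tend to infinity. In a sequence of distinct values, let $C_i$ count how many of the $\lfloor m/t_i\rfloor$ largest values lie in the first $t_i$ positions.

In a uniform order, $C_1,\dots,C_\ell$ converge to independent Poisson(1) variables. To see this, remove from the $i$th count the first $t_{i-1}$ positions and the $\lfloor m/t_{i+1}\rfloor$ largest values, where these are defined. This changes its expectation by $o(1)$. The counts now use disjoint positions and disjoint ranks, and all their joint factorial moments tend to 1.

Let the bounder output $b$ if its inputs are distinct and more than half of the $C_i$ vanish, and 0 otherwise. Since $1/e<1/2$, it is $\delta$-valid once $\ell$, and then $m$, are large.

Use the table from Theorem 1. A deleter never forwards the current maximum, because all later inputs might be smaller. So $C_i\ge1$ in the forwarded stream requires two of the $\lfloor m/t_i\rfloor+1$ largest inputs to lie in the first $t_i+w$ positions. By the same Poisson limit, these events are asymptotically independent, each with probability $1-2/e<1/2$. Letting $\ell\to\infty$ slowly, the output is $M_m>\mu$ with probability tending to 1. ∎

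### 2.3 Problem Statement

**Problem 1.** Find a one-pass wrapper with constant extra memory that removes $b$ from every $\delta$-valid bounder and has error $O(\delta)$ at every fixed sample size. Also determine the error of PlugIn, which makes no correction at all.

## 3. Removing PHOS without Deletion

### 3.1 Trimming the Bound

BoundTrim leaves the stream intact and subtracts the maximum's share of the average at the end. In the interface of [1], where the range is supplied only when a bound is requested, it stores one extra value.

**Algorithm 1: BoundTrim with sample size $m$ and target error $\delta$**

```
S ← init_state();  M ← a
repeat m times:
    v ← next value of the scan
    S ← update_state(S, v);  M ← max(M, v)
return Lbound(S, a, M, N, δ/3) − (M − a)/m
```

### 3.2 Decoy Tables

A sample whose maximum is row $j$ could also have come from a table with $s$ copies of $x_j$ and nothing larger. In that table it is about $s$ times as likely. The bounder must be valid there too, which limits how often it can err on such samples.

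A *$j$-prefix* is a sequence of distinct rows, with length in $[m_1,m_2]$, that contains row $j$ and no row of smaller index.

A *decoy* for $j$ is a random table, independent of the bounder's seed, with a fixed number $n\le N$ of rows and values in $[0,x_j]$. It has $s$ designated *copies*, each of value $x_j$. It also *retains* some of the rows $j+1,\dots,N$ unchanged.

**Lemma 2 (Planting).** *Let $L$ be $\delta$-valid. Let $\mathcal F$ be a set of $j$-prefixes, possibly depending on the seed, such that no member extends another and $L(\,\cdot\,;x_j)>\nu$ on every member. Suppose a decoy always has average at most $\nu$. Suppose also that, for each member of $\mathcal F$, the decoy retains all of its rows other than $j$ with probability at least $\pi$. Then the scan begins with a member of $\mathcal F$ with probability at most*
$$\frac{\delta}{s\pi}\cdot\frac{(n)_{m_1}}{(N)_{m_1}}.$$

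*Proof.* Fix the seed and the decoy. In each member $\omega$ whose other rows are retained, replace row $j$ by any of the $s$ copies. The resulting sequences of decoy rows are distinct, and none extends another. Each begins a scan of the decoy with probability $1/(n)_{|\omega|}$, and on each the bounder exceeds the decoy's average. Averaging over the decoy and the seed gives
$$\delta\ \ge\ s\pi\,\mathbb E\sum_{\omega\in\mathcal F}\frac1{(n)_{|\omega|}}\ \ge\ s\pi\,\frac{(N)_{m_1}}{(n)_{m_1}}\ \mathbb E\sum_{\omega\in\mathcal F}\frac1{(N)_{|\omega|}}.$$
The second step holds because $(N)_t/(n)_t$ is nondecreasing in $t$. The last expectation is the probability in question. ∎

Consider PlugIn or BoundTrim. Let $f_j$ be the probability that the scan begins with a $j$-prefix on which the wrapper errs. The error is at most $\sum_jf_j$. We apply Lemma 2 to the minimal erring $j$-prefixes, using three decoys. Put
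$$r=\lfloor N/m_2\rfloor,\qquad r'=\lfloor N/m_1\rfloor,\qquad T_j=x_1+\dots+x_j.$$

**Clipping.** Turn rows $1,\dots,j$ into copies. The average does not increase, so Lemma 2 with $\nu=\mu$ gives
$$f_j\le\delta/j.\tag{1}$$
Thus the rows $r<j\le r'$ contribute at most $\delta\Lambda$, where $\Lambda=H_{r'}-H_r$. We have $\Lambda=0$ if $m_1=m_2$. In general,
$$\Lambda\le\tfrac12+\ln(m_2/m_1),\tag{2}$$
because a nonempty sum $\sum_{r<j\le r'}1/j$ is at most $\frac1{r+1}+\ln\frac{r'}{r+1}$.

**Shrinking.** For $j>r'$, delete the first $j-r'$ rows and turn the next $r'$ into copies. Again the average does not increase. The sizes $n=N-j+r'$ are distinct and less than $N$, so
$$\sum_{j>r'}f_j\le\frac{\delta}{r'}\sum_{n<N}\frac{\binom n{m_1}}{\binom N{m_1}}=\frac\delta{r'}\cdot\frac{N-m_1}{m_1+1}\le\delta.\tag{3}$$

**Overwriting.** For $j\le s\le r$, turn rows $1,\dots,j$ and $s-j$ uniformly chosen other rows into copies. The total of this decoy is at most
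$$N\mu-T_j+sx_j.\tag{4}$$
A $j$-prefix has at most $m_2-1$ other rows, and $N-i\ge r(m_2-1)$ for $i\le r$. Those rows are therefore retained with probability at least
$$\prod_{i=j}^{s-1}\Big(1-\frac{m_2-1}{N-i}\Big)\ge\Big(1-\frac1r\Big)^{s-j}\ge e^{-(s-j)/(r-1)}\ge e^{-s/r}.\tag{5}$$
If $r=1$, the product is empty and we read the two middle expressions as 1.

### 3.3 Proof of Correctness

**Theorem 3.** *For every $\delta$-valid bounder, BoundTrim has error at most $\delta(3+\Lambda)$. At a fixed sample size, its error is at most $3\delta$.*

*Proof.* If BoundTrim errs on a $j$-prefix, then $L>\nu:=\mu+x_j/m_2$. For $j\le r$, overwrite with $s=r$. By (4), the decoy's average is at most $\nu$. Lemma 2, (5) and convexity give
$$\sum_{j\le r}f_j\le\frac\delta r\sum_{j\le r}e^{(r-j)/(r-1)}\le\frac{1+e}2\,\delta<2\delta.$$
By (1) and (3), the other rows contribute at most $\delta(\Lambda+1)$. ∎

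PlugIn has no slack in the average with which to pay for extra copies. We pay instead by setting some of the other large rows to zero. A sample rarely contains many large rows, so it is likely to miss the ones we change.

Recall that $K$ is the least integer with $K!\ge1/\delta$. Stirling's formula gives $\ln K=\ln\ln\frac1\delta-\ln\ln\ln\frac1\delta+o(1)$ as $\delta\to0$.

**Theorem 4.** *For every $\delta$-valid bounder, PlugIn has error at most*
$$\delta\big(\ln(m_2/m_1)+\ln K+14\big).$$

*Proof.* The first $m_2$ rows of the scan include at least $K$ of the rows $1,\dots,r$ with probability at most
$$\binom rK(m_2/N)^K\le1/K!\le\delta.$$
We charge this event separately. For $j\le r$, define $f_j'$ like $f_j$, but using only prefixes that contain fewer than $K$ of these rows. We may assume $x_j>0$, since otherwise the output is 0. Put
$$k=2K,\qquad B_j=\max(T_j,\,T_r/k),\qquad s=\min\big(r,\lfloor B_j/x_j\rfloor\big).$$
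Since $T_j\ge jx_j$, we have $j\le s\le r$. Call $j$ *light* if $T_j\le T_r/k$, and *heavy* otherwise.

*Heavy rows.* Here $sx_j\le T_j$, so the overwriting decoy has average at most $\mu$ by (4). Hence $f_j'\le\delta e^{s/r}/s$.

*Light rows.* Use the overwriting decoy, and independently choose a uniform residue class modulo $k$. Let $Z$ be the rows of that class in $\{j+1,\dots,r\}$. Set to zero every row of $Z$ that has not become a copy.

Each row in $\{j,\dots,r\}$ either belongs to $Z\cup\{j\}$ or comes at most $k-1$ places after a member of that set. Since the values are sorted,
$$T_j+\sum_{i\in Z}x_i\ \ge\ T_r/k\ \ge\ sx_j.$$
The decoy therefore has average at most $\mu$.

A prefix counted by $f_j'$ meets fewer than $K$ of the $2K$ choices of $Z$. So we may take $\pi=e^{-s/r}/2$, and $f_j'\le2\delta e^{s/r}/s$.

*Summing.* In both cases,
$$\frac{e^{s/r}}s\le\frac{x_j}{B_j}+\frac1{j(j+1)}+\frac er.\tag{6}$$
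This is immediate if $s=r$. If $s<r$, use $e^{s/r}\le1+es/r$ and $\frac1s=\frac1{s+1}+\frac1{s(s+1)}$, together with $s+1>B_j/x_j$ and $s\ge j$.

The light rows form an initial segment, so their terms $x_j/B_j=kx_j/T_r$ sum to at most 1. The first heavy term is at most 1. Each later heavy term is $x_j/T_j\le\ln(T_j/T_{j-1})$, and these telescope to at most $\ln k$. The last two terms of (6) sum over $j\le r$ to at most $1+e$. Thus
$$\sum_{j\le r}f_j'\le\delta\big(2+1+\ln(2K)+2(1+e)\big)\le\delta(\ln K+11.2).$$
Add $\delta$ for the event charged separately and $\delta(\Lambda+1)$ for the rows $j>r$. The theorem follows from (2). ∎

Theorem 4 also shows that the failure in Theorem 1 requires a non-monotone bounder.

**Corollary 1.** *At a fixed sample size $m\ge2$, RangeTrim with a monotone $\delta$-valid bounder has error at most $\delta(\ln K+15)$.*

*Proof.* Since $Y_i\le X_{i+1}$, the output is at most $L(X_2,\dots,X_m;M_m)$. Unless the first row is the maximum, this is PlugIn applied to a uniform sample of size $m-1$. If the first row is the maximum, the others form a uniform ordered sample of the rows below it. That case contributes at most $\delta/m$. ∎

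## 4. System Considerations

### 4.1 Optional Stopping

The system in [1] supports early termination by splitting $\delta$ over rounds. An alternative is to wrap a bounder that is already valid throughout the scan. Theorems 3 and 4 cover this use, and two simpler bounds are also available.

**Theorem 5.** *Let the inner bounder be $\delta$-valid on the relevant window.*

1. *PlugIn has error at most $\delta H_N$.*
2. *If the bounder is order-invariant, RangeTrim has error at most $\delta(1+H_{m_2}-H_{m_1})$.*

*Proof.* Part 1 is the sum of (1) over all rows.

For part 2, consider the order in which rows $j+1,\dots,N$ appear. While row $j$ is the maximum, the forwarded rows form an initial segment of this order, up to rearrangement. The order is uniform, so with probability at least $1-\delta$ no initial segment in the inner window gives $L(\,\cdot\,;x_j)>\mu$.

The order is also independent of the positions of rows $1,\dots,j$. Those positions determine whether $j$ is the maximum at some time in the window. The error is therefore at most $\delta$ times the expected number of such rows, which is $1+H_{m_2}-H_{m_1}$. ∎

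The dependence on the window also appears for standard bounders. After rescaling the data to $[0,1]$, the empirical Bernstein confidence sequence of Howard et al. [7] has the form
$$L=\Big(\bar y_t-\frac bt\,g(V_t/b^2)\Big)_+,\qquad V_t=\sum_{i\le t}(y_i-\bar y_{i-1})^2.\tag{7}$$
Here $\bar y_i$ is the running mean and $\bar y_0\in[0,b]$. For their stitched boundaries, $g(v)=o(v)$.

**Theorem 6.** *Let $g\ge0$ be nondecreasing with $g(v)=o(v)$. Let $X_1,X_2,\dots$ be i.i.d. with $\Pr(X_i>x)=x^{-\alpha}$ for $x\ge1$, where $1<\alpha<2$. With the inner bounder (7), each of the three wrappers almost surely exceeds $\mu=\mathbb EX_1$ infinitely often.*

*Proof.* Let $S_t=\sum_{i\le t}X_i$ and $Q_t=\sum_{i\le t}X_i^2$. Hardy's inequality, $\sum_{i\ge1}\bar y_i^2\le4\sum_{i\ge1}y_i^2$, shows that the variance term in (7) is at most $5Q_t+M_t^2$ for every wrapper. All three therefore err at any time $t\ge2$ at which
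$$S_t-t\mu>M_t\big(1+g(5Q_t/M_t^2+1)\big).\tag{8}$$

Choose an integer $c$ with $c-1>2(1+g(5c+6))$. Put $\tau=At^{1/\alpha}$ for a large constant $A$. Consider the event that exactly $c$ of the first $t$ values lie in $(\tau,2\tau]$ and none exceeds $2\tau$. By the Poisson limit, its probability tends to a positive constant.

Given this event, the other $t-c$ values are independent, with mean $\mu-O(\tau^{1-\alpha})$ and second moment $O(\tau^{2-\alpha})$. Also $t\tau^{-\alpha}=A^{-\alpha}$. Take $A$ large and then $t$ large. By Chebyshev's and Markov's inequalities, with conditional probability at least $1/2$ these values have sum at least $t\mu-\tau$ and sum of squares at most $\tau^2$.

In that case $S_t-t\mu\ge(c-1)\tau$, $M_t\le2\tau$ and $Q_t/M_t^2\le c+1$, so (8) holds. Hence (8) holds infinitely often with positive probability. That event is invariant under finite permutations of the $X_i$, so it has probability 1 by the Hewitt–Savage zero–one law. ∎

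### 4.2 Bounders That Need the Exact Table Size

Some without-replacement bounders [2, 3] are proved valid only when given the exact value of $N$. Of our three decoys, only shrinking changes the table size. Theorem 5(1) therefore holds unchanged for these bounders.

For $\delta\le1/e$, Theorems 3 and 4 hold for them with an additional term $\delta(1+\ln\ln\frac1\delta)$. To see this, put $r''=\lceil (N/m_1)\ln\frac1\delta\rceil$. The first $m_1$ rows all have index greater than $r''$ with probability at most $e^{-r''m_1/N}\le\delta$, which replaces (3). By (1), the rows $r'<j\le r''$ add at most
$$\delta\Big(\tfrac12+\ln\big(\ln\tfrac1\delta+\tfrac12\big)\Big)\le\delta\big(1+\ln\ln\tfrac1\delta\big).$$

## 5. Worst-Case Study

> **Summary.** Both logarithms in Theorem 4 are necessary, each with coefficient 1, in the range of parameters below.

The rank of the maximum reveals, up to a constant factor, how many large rows were sampled. A bounder can use its range argument to guess this number and spend its whole error budget on that guess. There are about $\ln K$ distinguishable guesses.

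**Theorem 7.** *There are absolute constants $\delta_0>0$ and $C$ with the following property. Suppose that $\delta\le\delta_0$, $\ln^3(1/\delta)\le m_1\le m_2$ and $\ln m_2\le\delta^{-1/2}$. Then, for some table and some randomized, order-invariant, $\delta$-valid bounder, PlugIn has error at least*
$$\delta\big(\ln(m_2/m_1)+\ln K-C\big).$$

*Proof.* Let $\kappa$ be the largest integer with $\kappa^{2\kappa}\le1/\delta$. For small $\delta$, we have $\kappa\ge3$, $m_1\ge\kappa^3$ and $\ln\kappa=\ln K+O(1)$. Put
$$m=m_2,\qquad v=\frac1{m\kappa},\qquad v'=v\Big(1-\frac3{m_1}\Big).$$

*The table.* We let $N\to\infty$ through values that make the following counts integers. There are $v'N$ *large* rows with distinct values in $[1,1+1/m_1]$. There are $N/m_1$ *small* rows with distinct values in $[v,2v]$. All other rows are zero. Then
$$\mu\le v'(1+1/m_1)+2v/m_1<v.$$

*The bounder.* It either *fires*, meaning that it outputs $v$, or outputs 0. It uses independent coins for different ranges $b$, and fires only in the following two cases.

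- If $b$ is the value of a small row, then with probability $\delta$ it fires at all times.
- If $b=x_j$ for a large row $j$, put $u=j/(v'N)$ and $c=\min(\kappa,\lfloor1/u\rfloor)$. At time $m$, the bounder checks whether exactly $c$ inputs are at least 1 and exactly one input equals $b$. If so, it fires with probability $\delta/p_c$, where
$$p_c=\frac{(1-1/c)^{c-1}}{\kappa^c\,c!}\ \ge\ \frac1{e\,\kappa^\kappa\kappa!}\ \ge\ \kappa^{-2\kappa}\ \ge\ \delta.$$

Here $0^0=1$.

*Validity.* Only the second case needs checking. Consider any table of $n\ge m$ rows with average below $v$. Let it have $A$ rows equal to $b$ and $B$ rows in $[1,b)$. Then $(A+B)m/n<1/\kappa$. The check succeeds with probability at most
$$A\binom B{c-1}\Big(\frac mn\Big)^c\le\frac{(Am/n)(Bm/n)^{c-1}}{(c-1)!}\le p_c,$$
where the last step is the AM–GM inequality. So the bounder is $\delta$-valid.

*Errors from large rows.* Let $E_1$ be the event that, under PlugIn, the bounder fires at time $m$ with a large row as the maximum. Sum over the index of that row and let $N\to\infty$. With $c=c(u)$,
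$$\Pr(E_1)\to\delta\int_0^1\frac{(m)_c\,v'^{\,c}(1-u)^{c-1}(1-v')^{m-c}}{(c-1)!\,p_c}\,du.$$
The integrand equals
$$\frac{(m)_c}{m^c}\cdot\Big(1-\frac3{m_1}\Big)^c\cdot(1-v')^{m-c}\cdot c\,\frac{(1-u)^{c-1}}{(1-1/c)^{c-1}}.$$
Each of the first three factors is at least $1-1/\kappa$. The last factor is at least $c$, because $u\le1/c$. Since $\int_0^1c(u)\,du=H_\kappa$, for large $N$ we obtain
$$\Pr(E_1)\ge\delta(\ln\kappa-O(1)).$$

*Errors from small rows.* Let $W$ count the small rows that arrive as records at times in $(m_1,m]$. The expected number of all records at these times is $H_m-H_{m_1}$. Large rows account for at most $mv'\le1$ of this. Zero rows account for at most $\sum_{t>m_1}(1-1/m_1)^t/t\le1$. Hence
$$\mathbb EW\ge\ln(m/m_1)-3.$$
Independence of the record indicators also gives $\mathbb E\binom W2\le H_m^2/2$.

Let $E_2$ be the event that the coin of one of these $W$ rows fires. Since $\delta H_m^2\le4$, Bonferroni's inequality gives
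$$\Pr(E_2)\ge\delta\,\mathbb EW-\delta^2H_m^2/2\ge\delta\big(\ln(m/m_1)-5\big).$$

*Combining.* The event $E_1$ depends only on the unordered set of the first $m$ rows and on the coins of the large rows. Given $E_1$, the order of those $m$ rows is still uniform. Thus $\Pr(E_2\mid E_1)\le\delta H_m\le2\sqrt\delta$, and
$$\Pr(E_1\cup E_2)\ge(1-2\sqrt\delta)\Pr(E_1)+\Pr(E_2).$$
Both events are errors, and $\sqrt\delta\ln\kappa=O(1)$. The theorem follows. ∎

The rule for small rows ignores the input values, so it works equally well against RangeTrim. In the same range of parameters, Theorem 5(2) is therefore tight up to $O(\delta)$.

## 6. Related Work

**Range Trimming.** The closest work is that of Macke et al. [1], who introduced PHOS, the bounder interface and RangeTrim. Their conditioning argument proves the case $m_1=m_2$ of Theorem 5(2), and our proof of that statement extends it. Conditioning on an order statistic also underlies priority sampling [8]. We are not aware of an earlier black-box guarantee for PlugIn, or of an analysis of RangeTrim with order-dependent bounders.

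**Bounds That Need No Upper Range.** Several particular lower bounds avoid $b$ by design. They include Anderson's bound [9], Gaffke's bound, proved valid for independent data by Vlassis and Thomas [10], and Mineiro's lower confidence sequence [11]. Betting bounds can also be formulated this way. Such bounds need no wrapper, and we do not claim shorter intervals than theirs. Our upper bounds use nothing about the inner bounder except its validity.

**Sequential Bounders.** Howard et al. [7] develop time-uniform empirical Bernstein bounds. Waudby-Smith and Ramdas [2, 3] give confidence sequences and betting intervals for sampling without replacement. Martinez-Taboada and Ramdas [4] give Gaussian-efficient betting intervals in that setting. These order-dependent constructions motivate Definition 1.

**Proof Techniques.** Independence of record indicators is classical [5], and the count behind Lemma 1 appears in Bouvel, Cioni and Ferrari [6]. Lemma 2 controls a data-dependent choice through a likelihood ratio, as max-information does in adaptive data analysis [12]. Our comparison distribution is chosen separately for each value of the maximum and must respect a constraint on its average. Meeting that constraint produces the $\ln K$ term.

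## 7. Conclusion and Future Work

Deleting the sample maximum preserves the guarantee of an order-invariant bounder at a fixed sample size, but it can destroy the guarantee of an order-dependent one. For bounders valid in the sense of Definition 1, keeping the maximum costs a factor of about $\ln\ln(1/\delta)$ in the worst case. Subtracting its share from the output reduces that factor to at most 3.

We have not determined the best constant for BoundTrim. It also remains open whether RangeTrim has error $O(\delta)$ for all monotone bounders at a fixed sample size.
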